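# On the Optimality of Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control (ILC) improves a control sequence by alternating rollouts on the true system with updates computed from an approximate model. Vemula, Sun, Likhachev and Bagnell bounded its suboptimality in the finite horizon linear quadratic regulator (LQR) problem by a recursion that can grow exponentially with the horizon. We replace that bound by a sharp one. If the modeling error is $\epsilon$ and the model has disturbance gain $\hat\gamma<1/\epsilon$, then ILC has a unique fixed point, which costs at most $1/(1-\hat\gamma^2\epsilon^2)$ times the global optimum. This holds for every horizon and dimension, and for nonlinear systems whose deviation from the model is $\epsilon$-Lipschitz. With suitable feedback in the rollouts and an explicit constant step size, the iteration converges linearly. We also prove that the ratio is minimax optimal: no method whose number of rollouts is independent of the dimension has a smaller one. Finally, we give systems on which ILC is nearly optimal while every controller without rollout access has exponentially large worst case cost.

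## 1 Introduction

ILC (Arimoto et al., 1984; Abbeel et al., 2006) is used when a task can be repeated but the available model is inaccurate. Vemula et al. (2022) studied its cost as a function of the errors $\epsilon_A,\epsilon_B$ in the system matrices, and compared it with optimal control using the misspecified model (MM). Their results for ILC combine to give

$$V^{\mathsf{ILC}}-V^\star\le 36\,d\,\Gamma^9\|x_0\|^2\sum_{t=0}^{H-1}e^{-\delta t}\max\{\epsilon_A,\epsilon_B,f_{t+1}\}^2. \tag{1}$$

Here $d$ is the input dimension, $\Gamma=1+\max_t\{\|A_t\|,\|B_t\|,\|P_t^\star\|,\|K_t^\star\|\}$, and $f_t$ bounds the error in a Riccati recursion. The analysis assumes that the optimal closed loop contracts by $1-\delta$ at every step, and it imposes a sign condition on $B_tR^{-1}\hat B_t^T$. If $\|A_t\|>1$, then $f_t$ can grow exponentially in $H-t$, so that only exponentially small errors are covered. Whether another method could do better with the same rollouts was not addressed.

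The closest other work is by Liao-McPherson et al. (2022), who allow constraints and noise. They bound the distance from the ILC fixed point to the optimum under a monotonicity assumption; see also Colombino et al. (2019). Their bounds involve open loop input-output matrices, which grow exponentially with the horizon for unstable systems. Baumgärtner and Diehl (2020) give a local analysis for nonlinear systems, and Agarwal et al. (2021) study planning regret. Pfrommer et al. (2023) use feedback to avoid exponential dependence on the horizon. They estimate the dynamics, with a number of rollouts that grows with the dimension, and obtain stationary points. For MM in the infinite horizon setting, perturbation bounds are given by Mania et al. (2019), Simchowitz and Foster (2020) and Newton et al. (2026). These do not cover the nonsymmetric recursion of ILC.

Our first contribution is a sharp cost bound for the ILC fixed point, which needs neither of the two assumptions above. For linear systems, with $p=\max_t\|P_t^\star\|$, $\epsilon^2=\epsilon_A^2+\epsilon_B^2$ and $2p\epsilon<1$, it implies

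$$V^{\mathsf{ILC}}-V^\star\le\frac{p(p-1)\epsilon^2}{1-4p^2\epsilon^2}\,V^\star,$$

and the constant $p(p-1)$ cannot be reduced. We treat the fixed point as a Petrov–Galerkin approximation. Factors of the form $1/(1-\rho^2)$ are familiar for such approximations and for projected fixed point equations (Xu and Zikatanov, 2003; Tsitsiklis and Van Roy, 1999), and we borrow this geometric viewpoint.

Our second contribution is a convergence theorem for the iteration, whereas (1) concerns only its limit. For time-invariant models with $Q_f=Q$, the theorem covers the whole range $\hat\gamma\epsilon<1$.

Our final contribution is a matching lower bound for all adaptive, randomized methods. It hides a random direction in a space of high dimension, as is standard in oracle complexity (Nemirovski and Yudin, 1983). Mou et al. (2020) prove a result in the same spirit for projected fixed point equations. To our knowledge, the optimal ratio for control with an approximate model and rollouts was not known before.

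## 2 Problem Setup

Fix a horizon $H$ and an initial state $x_0\in\mathbb R^n$. Inputs lie in $\mathbb R^d$, and the cost is

$$V=\sum_{t=0}^{H-1}\big(x_t^TQx_t+u_t^TRu_t\big)+x_H^TQ_fx_H .$$

We know a model $(\hat A_t,\hat B_t)$. The true system is

$$x_{t+1}=\hat A_tx_t+\hat B_tu_t+e_t(x_t,u_t)$$

with unknown functions $e_t$. We write $V^\star$ for the global minimum of the cost on the true system. Norms are Euclidean or spectral.

The system is *linear* if $e_t(x,u)=(A_t-\hat A_t)x+(B_t-\hat B_t)u$, as in Vemula et al. (2022). In that case $K^\star_t$, $P_t^\star$ and $x_t^\star$ denote its LQR gains, cost-to-go matrices and optimal states.

We represent a trajectory by the vector

$$z=(R^{1/2}u_0,\;Q^{1/2}x_1,\;\dots,\;R^{1/2}u_{H-1},\;Q_f^{1/2}x_H),$$

so that $V(z)=x_0^TQx_0+\|z\|^2$. Let $\hat D$ be the linear map sending $z$ to $(x_{t+1}-\hat A_tx_t-\hat B_tu_t)_{t<H}$, with $x_0$ replaced by zero. Put $\hat h=(\hat A_0x_0,0,\dots,0)$ and $e(z)=(e_t(x_t,u_t))_{t<H}$. Then $z$ is a trajectory of the true system, or *feasible*, exactly when

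$$\hat Dz=\hat h+e(z). \tag{2}$$

The map $\hat D$ is onto. Let $\hat D^+=\hat D^T(\hat D\hat D^T)^{-1}$, and let $\hat\Pi=I-\hat D^+\hat D$ be the orthogonal projection onto $\ker\hat D$. For a linear system, define $D$, $D^+$ and $h$ in the same way from $(A_t,B_t)$.

### 2.1 Optimal Control using Misspecified Model

MM applies the LQR gains $K_t^{\mathsf{MM}}$ of the model, whose cost-to-go matrices are $P_t^{\mathsf{MM}}$. The optimal trajectory of the model is $\hat z=\hat D^+\hat h$, with states $\hat x_t$.

### 2.2 Iterative Learning Control

After observing a trajectory $z$, ILC minimizes $\|z+\Delta\|^2$ over corrections that obey the model, that is, over $\Delta\in\ker\hat D$. This LQR problem has solution $\Delta=-\hat\Pi z$. An *ILC fixed point* is therefore a feasible $z$ with $\hat\Pi z=0$. The latter condition means that $z=\hat D^T\lambda$ for a costate $\lambda=(\lambda_1,\dots,\lambda_H)$, or

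$$Ru_t=-\hat B_t^T\lambda_{t+1},\qquad Qx_t=\lambda_t-\hat A_t^T\lambda_{t+1}\ \ (0<t<H),\qquad Q_fx_H=\lambda_H. \tag{3}$$

When the fixed point is unique, we call it $z^{\mathsf{ILC}}$ and its cost $V^{\mathsf{ILC}}$. For linear systems, Vemula et al. (2022) describe it by $P_H^{\mathsf{ILC}}=Q_f$ and

$$\begin{aligned}K_t^{\mathsf{ILC}}&=-(R+\hat B_t^TP_{t+1}^{\mathsf{ILC}}B_t)^{-1}\hat B_t^TP_{t+1}^{\mathsf{ILC}}A_t,\\ P_t^{\mathsf{ILC}}&=Q+\hat A_t^TP_{t+1}^{\mathsf{ILC}}(I+B_tR^{-1}\hat B_t^TP_{t+1}^{\mathsf{ILC}})^{-1}A_t.\end{aligned} \tag{4}$$

Algorithm 1 is the iteration we analyze. It uses only values of $e_t$ that can be read off from observed transitions.

> **Algorithm 1: ILC with feedback**
>
> **Input:** gains $(K_t,L_t)$, an integer $J\ge0$, and a step size $\alpha$.
>
> 1. Set $z^0=\mathsf{Forward}(\hat z,0)$.
> 2. For $k=0,1,\dots$, set $z^{k+1}=\mathsf{Forward}\big(z^k-\alpha\hat\Pi z^k,\ e(z^k)\big)$.
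>
> **Procedure $\mathsf{Forward}(\bar z,\bar w)$.** Start the true system at $x_0$, do the following for $t=0,\dots,H-1$, and return the resulting trajectory.
>
> 1. Set $c_t=\bar u_t+K_t(x_t-\bar x_t)$ and $\omega_t^0=0$.
> 2. For $j=0,\dots,J-1$, apply $c_t+L_t\omega_t^j$ and record $\omega_t^{j+1}=e_t(x_t,c_t+L_t\omega_t^j)-\bar w_t$. After each such trial, restart and replay $u_0,\dots,u_{t-1}$.
> 3. Apply $u_t=c_t+L_t\omega_t^J$.

One iteration uses $1+HJ$ rollouts. When $L=0$ we take $J=0$, so an iteration is a single rollout. With $K=L=0$ this is the algorithm of Vemula et al. (2022). With $K=K^{\mathsf{MM}}$ and $L=0$ it uses the forward pass of iLQR (Li and Todorov, 2004). The inner loop lets an input respond to the modeling error that it will itself produce. Aspeel et al. (2025) define inputs by a similar implicit equation for known nonlinear systems.

### 2.3 Assumptions

**Assumption 1.** $Q,Q_f,R\succeq I$.

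Any positive definite cost can be scaled to satisfy this.

**Assumption 2.** For all $t,x,x',u,u'$,

$$\|e_t(x,u)-e_t(x',u')\|^2\le\epsilon^2\big(\|Q^{1/2}(x-x')\|^2+\|R^{1/2}(u-u')\|^2\big).$$

Both assumptions are in force throughout. The second gives $\|e(z)-e(z')\|\le\epsilon\|z-z'\|$, and it allows repeated additive disturbances of any size. A linear system with $\|A_t-\hat A_t\|\le\epsilon_A$ and $\|B_t-\hat B_t\|\le\epsilon_B$ satisfies it with $\epsilon^2=\epsilon_A^2+\epsilon_B^2$.

Our bounds depend on the *disturbance gain* $\hat\gamma=\|\hat D^+\|$. Its square is the worst case optimal cost of the model, started from zero, when a disturbance sequence of unit norm is known in advance. For a linear system we also put $\gamma=\|D^+\|$.

Let $\bar\gamma$ be the largest disturbance gain of the model over the subproblems on $[t,H]$. For a time-invariant model with $Q_f=Q$ we have $\bar\gamma=\hat\gamma$. Indeed, shifting a disturbance to time zero and padding it with zeros cannot lower its cost.

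## 3 Main Results

**Results for the fixed point.** Our first theorem (proof in Appendix A) replaces (1).

**Theorem 1.**

(a) *For any $\epsilon$, every ILC fixed point $z=\hat D^T\lambda$ satisfies $V(z)-V^\star\le\epsilon^2\|\lambda\|^2$.*

(b) *If $\hat\gamma\epsilon<1$, there is exactly one fixed point, and*

$$V^{\mathsf{ILC}}\le\frac{V^\star}{1-\hat\gamma^2\epsilon^2}.$$

(c) *If the system is linear and $\gamma\epsilon<1$, there is exactly one fixed point, and*

$$V^{\mathsf{ILC}}-V^\star\le\frac{\epsilon^2}{1-\gamma^2\epsilon^2}\sum_{t=1}^H\|P_t^\star x_t^\star\|^2\le\frac{\gamma^2\epsilon^2}{1-\gamma^2\epsilon^2}\,V^\star .$$

The bound in (a) can be computed from $\epsilon$, the model and the observed trajectory. Parts (a) and (b) compare with the global optimum, although the control problem may be nonconvex. The first inequality in (c) is attained for every value of $\gamma\epsilon$ in $(0,1)$ (Appendix E).

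The next theorem (proof in Appendix C) replaces the recursive Riccati bound of Vemula et al. (2022) by a closed form.

**Theorem 2.** *Let the system be linear. Put $p=\max_{0\le t\le H}\|P_t^\star\|$ and $\theta=\sqrt{p(p-1)}\,\epsilon$, and suppose that $2p\epsilon<1$. Then (4) is well defined, it generates the unique fixed point, and*

$$\max_t\big\|(P_t^\star)^{-1/2}(P_t^{\mathsf{ILC}}-P_t^\star)(P_t^\star)^{-1/2}\big\|\le\frac{\theta}{1-2p\epsilon},\qquad V^{\mathsf{ILC}}-V^\star\le\frac{\theta^2}{1-4p^2\epsilon^2}V^\star .$$

*For each $p>1$, the leading terms $\theta$ and $\theta^2$ are best possible uniformly in $H$. When $\theta\ge1$, the Riccati error can be unbounded in $H$.*

**Results for the iteration.** Given gains $(K,L)$, start the model from zero and run

$$u_t=K_tx_t+L_t(w_t+\xi_t),\qquad x_{t+1}=\hat A_tx_t+\hat B_tu_t+w_t. \tag{5}$$

The resulting trajectory is $\Phi w+\Xi\xi$ for linear maps $\Phi$ and $\Xi$. Put $\beta=\|\Phi\|$ and $\chi=\|\Xi\|$. Both can be computed from the model, and $\chi=0$ if $L=0$.

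The next lemma collects facts of a classical kind. Part (b) is a Lyapunov argument as in Patel et al. (1977). Part (c) belongs to full information $H_\infty$ control (Başar and Bernhard, 1995; see also Arveson, 1975). Appendix B gives proofs.

**Lemma 3.**

(a) *Every choice of gains has $\beta\ge\bar\gamma\ge\hat\gamma$.*

(b) *The choice $K=K^{\mathsf{MM}}$, $L=0$ has $\beta\le2\max_t\|P_t^{\mathsf{MM}}\|$. Likewise, $\gamma\le2p$ for a linear system.*

(c) *For every $\beta'>\bar\gamma$, some choice of gains has $\beta\le\beta'$.*

The convergence theorem is proved in Appendix C.

**Theorem 4.** *Suppose that $\beta\epsilon<1$, and put $\beta_J=\beta+2\chi(\beta\epsilon)^J/(1-\beta\epsilon)$. If $\beta_J\epsilon\le r<1$, then Algorithm 1 with $\alpha=1-r^2$ satisfies*

$$\|z^k-z^{\mathsf{ILC}}\|\le\frac{r^k}{\sqrt{1-r^2}}\|\hat\Pi z^0\|.$$

*If also $e_t(0,0)=0$ for all $t$, as for linear systems, the right side is at most $\sqrt2\,r^{k+1}(1-r)^{-3/2}\sqrt{V^\star}$. In that case*

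$$V(z^k)\le\left(\frac1{\sqrt{1-\hat\gamma^2\epsilon^2}}+\frac{\sqrt2\,r^{k+1}}{(1-r)^{3/2}}\right)^2V^\star. \tag{6}$$

By Lemma 3(c), suitable parameters exist whenever $\bar\gamma\epsilon<1$, and $J$ depends only logarithmically on $\chi$. If a state feedback ($L=0$) has $\beta\epsilon\le r$, the number of rollouts needed in (6) depends only on $r$ and the desired accuracy.

**Results for arbitrary methods.** A *problem* consists of dimensions, a horizon, a model, cost matrices, an initial state $x_0\ne0$ and an error level $\epsilon$. An *$N$-rollout method* knows the problem, performs $N$ rollouts for free, and is charged the cost of one further rollout. In all of them, each input may be any measurable, randomized function of everything observed so far.

Let $\mathcal P(r)$ be the set of problems for which some state feedback has $\beta\epsilon\le r$. Define the minimax ratio

$$\mathcal R_N(r)=\sup_{\mathcal P(r)}\ \inf_{N\text{-rollout methods}}\ \sup_{\text{linear systems}}\ \frac{\mathbb E V}{V^\star},$$

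where the last supremum is subject to Assumption 2. The next two theorems are proved in Appendix D.

**Theorem 5.** *For all $N\ge0$ and $0<r<1$,*

$$\frac1{1-r^2}\le\mathcal R_N(r)\le\left(\frac1{\sqrt{1-r^2}}+\frac{\sqrt2\,r^{N+1}}{(1-r)^{3/2}}\right)^2,$$

*and Algorithm 1 achieves the upper bound. Thus $\lim_{N\to\infty}\mathcal R_N(r)=1/(1-r^2)$. For $r\ge1$ we have $\mathcal R_N(r)=\infty$.*

Every problem in $\mathcal P(r)$ has $\hat\gamma\epsilon\le r$. Hence no method with a dimension-independent number of rollouts improves either the ratio or the threshold in Theorem 1(b). Some restriction on the number of rollouts is necessary, because $Hd+1$ of them determine the map from inputs to states of a linear system.

ILC is also nearly optimal, to leading order, for each individual model with many redundant inputs.

**Theorem 6.** *Fix any problem, and let $\Lambda=\sum_{t=1}^H\|P_t^{\mathsf{MM}}\hat x_t\|^2$.*

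(a) *If $L=0$ and $r=\beta\epsilon\le1/2$, then on every linear system the second rollout of Algorithm 1, with $\alpha=1-r^2$, satisfies*

$$V(z^1)-V^\star\le\Big(\epsilon\sqrt\Lambda+11\beta^2\epsilon^2\sqrt{V(\hat z)}\Big)^2=\Lambda\epsilon^2+O(\epsilon^3).$$

(b) *If $\dim\ker\hat B_t\ge m\ge1$ for all $t$, then every $N$-rollout method has, on some linear system,*

$$\mathbb EV-V^\star\ge\Big(\frac1{1+\hat\gamma^2\epsilon^2}-\frac Nm\Big)\Lambda\epsilon^2 .$$

## 4 Interpreting the Worst Case Bounds

**Small Modeling Errors.** Let $\epsilon^2=\epsilon_A^2+\epsilon_B^2$ and $p\epsilon\le1/4$. Theorem 2 bounds the gap by $\frac43p^3\epsilon^2\|x_0\|^2$ for every horizon. The first term of (1) alone is at least $18d\Gamma^9\epsilon^2\|x_0\|^2$, and $\Gamma>p$.

**Highly Damped Systems.** Let $Q=Q_f=I$ and $\|A_t\|\le a<1$. Zero inputs show that $\gamma\le1/(1-a)$ and $p\le1/(1-a^2)$. For fixed $\epsilon<1$, Theorem 1(c) and Lemma 9 then give a relative gap of $O(a^2)$ as $a\to0$. The bound (1) does not vanish in this limit.

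**Weakly Controlled Systems.** Vemula et al. (2022) observe that their Riccati bound for ILC loses its dependence on $\epsilon_B$ as $B_t\to0$. The cost does not share this property. A system with $B_t=0$ attains the worst case constant $p(p-1)$ in Theorem 2 (Appendix E).

**Strongly Controlled Systems.** If $\hat B_tR^{-1}\hat B_t^T\succeq\sigma^2I$, each disturbance can be cancelled as it arrives, so $\bar\gamma\le1/\sigma$ for any $\hat A_t$. ILC then tolerates every error $\epsilon<\sigma$, however unstable the system is.

This separates ILC from all $0$-rollout methods, which include MM and every robust or adaptive feedback controller. The lower bound below is the uncertainty threshold argument of Athans et al. (1977). The proof is in Appendix E.

**Proposition 7.** *Fix $\epsilon>0$ and $0<\rho<1$. Let $n=d=1$ and $x_0=Q=Q_f=R=1$, and let*

$$A_t=\hat A_t=2/\rho,\qquad \hat B_t=\epsilon/\rho,\qquad B_t=\hat B_t\pm\epsilon .$$

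*For every choice of signs, $V^\star\le1+4\epsilon^{-2}(1-\rho)^{-2}$, and Algorithm 1 reaches any fixed cost ratio above $1/(1-\rho^2)$ within $O(H)$ rollouts. Every $0$-rollout method has expected cost at least $2^H$ for some choice of signs.*

**Non-quadratic Costs.** Vemula et al. (2022) ask whether fast rates extend to other costs. For a differentiable cost $c$, an ILC fixed point is a feasible $z$ with $\hat\Pi\nabla c(z)=0$. Its gap remains quadratic in $\epsilon$ (proof in Appendix A).

**Proposition 8.** *Let $c\ge0$ be $\mu$-strongly convex with $M$-Lipschitz gradient, and put $\kappa=M/\mu$. If $\kappa\hat\gamma^2\epsilon^2<1$, there is exactly one fixed point $z$, and $c(z)\le c(z')/(1-\kappa\hat\gamma^2\epsilon^2)$ for every feasible $z'$.*

## 5 Discussion

The worst case performance of ILC is governed by the product of the modeling error and the disturbance gain. Improving on the resulting ratio requires a number of rollouts that grows with the dimension.

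Our results assume noiseless rollouts, full state observation and a linear model with a globally Lipschitz error. The purely open loop iteration is covered only when the choice $K=L=0$ has $\beta\epsilon<1$. For general models we do not prove convergence when $\hat\gamma\epsilon<1\le\bar\gamma\epsilon$. The lower bounds use time-varying errors, and the minimax ratio for time-invariant errors may be smaller. We also do not know whether the factor $H$ in the rollout count is necessary when no state feedback has $\beta\epsilon<1$.

## References

- P. Abbeel, M. Quigley, A. Ng. Using inaccurate models in reinforcement learning. ICML, 2006.
- N. Agarwal, E. Hazan, A. Majumdar, K. Singh. A regret minimization approach to iterative learning control. ICML, 2021.
- S. Arimoto, S. Kawamura, F. Miyazaki. Bettering operation of robots by learning. J. Robotic Systems, 1984.
- W. Arveson. Interpolation problems in nest algebras. J. Functional Analysis, 1975.
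- A. Aspeel, A. Girard, T. Alves Lima. Exploiting over-approximation errors as preview information for nonlinear control. arXiv:2511.03577, 2025.
- M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle. IEEE Trans. Automatic Control, 1977.
- T. Başar, P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.
- K. Baumgärtner, M. Diehl. Zero-order optimization-based iterative learning control. CDC, 2020.
- M. Colombino, J. Simpson-Porco, A. Bernstein. Towards robustness guarantees for feedback-based optimization. CDC, 2019.
- W. Li, E. Todorov. Iterative linear quadratic regulator design for nonlinear biological movement systems. ICINCO, 2004.
- D. Liao-McPherson, E. Balta, A. Rupenyan, J. Lygeros. On robustness in optimization-based constrained iterative learning control. arXiv:2203.05291, 2022.
- H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
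- W. Mou, A. Pananjady, M. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv preprint, 2020.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Newton, L. Balzano, P. Seiler. A frequency domain approach to bounding Riccati equation perturbations. arXiv:2609.38515, 2026.
- R. Patel, M. Toda, B. Sridhar. Robustness of linear quadratic state feedback designs in the presence of system uncertainty. IEEE Trans. Automatic Control, 1977.
- D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- J. Tsitsiklis, B. Van Roy. Optimal stopping of Markov processes. IEEE Trans. Automatic Control, 1999.
- A. Vemula, W. Sun, M. Likhachev, J. A. Bagnell. On the effectiveness of iterative learning control. L4DC, 2022. arXiv:2111.09434.
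- J. Xu, L. Zikatanov. Some observations on Babuška and Brezzi theories. Numerische Mathematik, 2003.

## Appendix A. General Results

An optimal trajectory $z^\star$ exists because the cost is continuous and coercive in the inputs. For a linear system, the LQR optimality conditions give $z^\star=D^T\lambda^\star$, where $\lambda^\star=(DD^T)^{-1}h$ has entries $\lambda_t^\star=P_t^\star x_t^\star$. Since $z^\star\perp\ker D$, every feasible $z$ then satisfies

$$V(z)-V^\star=\|z-z^\star\|^2. \tag{7}$$

Similarly, $\hat z=\hat D^T\hat\lambda$ with $\hat\lambda_t=P_t^{\mathsf{MM}}\hat x_t$.

**Proof of Theorem 1.** (a) Put $y=z^\star-z$. By (2), $\|\hat Dy\|\le\epsilon\|y\|$. Hence

$$V^\star-V(z)=2\lambda^T\hat Dy+\|y\|^2\ge-2\epsilon\|\lambda\|\|y\|+\|y\|^2\ge-\epsilon^2\|\lambda\|^2 .$$

(b) Equation (2) and $\hat\Pi z=0$ hold together exactly when $z=\hat D^+(\hat h+e(z))$. The right side is a contraction with constant $\hat\gamma\epsilon$, which gives existence and uniqueness. Moreover $\lambda=(\hat D^+)^Tz$, so $\|\lambda\|^2\le\hat\gamma^2V(z)$. Substitute this into (a) and rearrange.

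(c) Put $E=\hat D-D$, so that $\|E\|\le\epsilon$. The vector $z=(D+E)^T\lambda$ satisfies $Dz=h$ exactly when

$$\lambda+(D^+)^TE^T\lambda=\lambda^\star. \tag{8}$$

Since $\gamma\epsilon<1$, this equation has a unique solution, and

$$\|\lambda\|\le\|\lambda^\star\|/(1-\gamma\epsilon). \tag{9}$$

Write $E^T\lambda=g_0+g_1$ with $g_0\in\ker D$ and $g_1\perp\ker D$. The vector $z-z^\star=D^T(\lambda-\lambda^\star)+g_0+g_1$ lies in $\ker D$, so it equals $g_0$.

Since $(D^+)^Tg_0=0$, equation (8) gives $\|\lambda\|\le\|\lambda^\star\|+\gamma\|g_1\|$. By Cauchy–Schwarz,

$$\|g_0\|^2+\|g_1\|^2\le\big(\epsilon\|\lambda^\star\|+\gamma\epsilon\|g_1\|\big)^2\le\frac{\epsilon^2\|\lambda^\star\|^2}{1-\gamma^2\epsilon^2}+\|g_1\|^2 .$$

Together with (7), this is the first inequality. The second follows from $\lambda^\star=(D^+)^Tz^\star$. ∎

**Proof of Proposition 8.** Put $\rho=\hat\gamma\epsilon<1$. For $v\in\ker\hat D$, let $z(v)$ be the fixed point of the contraction $z\mapsto v+\hat D^+(\hat h+e(z))$. It is the unique feasible trajectory with $\hat\Pi z=v$, and it is Lipschitz in $v$.

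Put $y=z(v)-z(v')$ and $g=\nabla c(z(v))-\nabla c(z(v'))$. Strong convexity and cocoercivity give

$$g^Ty\ge\max\{\mu\|y\|^2,\ \|g\|^2/M\}\ge\|g\|\|y\|/\sqrt\kappa .$$

Also $\|y-(v-v')\|\le\rho\|y\|$ and $\|y\|\ge\|v-v'\|$. Therefore

$$g^T(v-v')\ge(1-\rho\sqrt\kappa)\,g^Ty\ge(1-\rho\sqrt\kappa)\mu\|v-v'\|^2.$$

The map $v\mapsto\hat\Pi\nabla c(z(v))$ is thus Lipschitz and strongly monotone on $\ker\hat D$, so it has exactly one zero.

At the corresponding trajectory, $\nabla c(z)=\hat D^T\lambda$ with $\|\lambda\|^2\le\hat\gamma^2\|\nabla c(z)\|^2\le2M\hat\gamma^2c(z)$. The last step uses $c\ge0$. For feasible $z'$,

$$c(z')\ge c(z)-\epsilon\|\lambda\|\|z'-z\|+\tfrac\mu2\|z'-z\|^2\ge c(z)-\frac{\epsilon^2\|\lambda\|^2}{2\mu}\ge(1-\kappa\rho^2)c(z).\qquad∎$$

## Appendix B. Helpful Lemmas

**Proof of Lemma 3.** (a) If $w$ vanishes before time $t$, then $\Phi w$ has $x_t=0$. It is therefore an admissible response to $w$ in the subproblem on $[t,H]$.

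(b) Write $P_t=P_t^{\mathsf{MM}}$ and $\hat p=\max_t\|P_t\|$. Along $z=\Phi w$, the Bellman equation reads

$$x_t^TQx_t+u_t^TRu_t=x_t^TP_tx_t-(x_{t+1}-w_t)^TP_{t+1}(x_{t+1}-w_t).$$

Sum over $t$ and add the terminal cost. Since this trajectory starts at zero,

$$\|z\|^2=\sum_{t<H}\big(2x_{t+1}^TP_{t+1}w_t-w_t^TP_{t+1}w_t\big)\le2\hat p\|z\|\|w\|,$$

where we used $Q,Q_f\succeq I$. Hence $\beta\le2\hat p$. The same argument for the true linear system, combined with (a), gives $\gamma\le2p$.

(c) Let $C_t(x,w_{t:})$ be the optimal cost of the model from $x_t=x$ when $w_t,\dots,w_{H-1}$ are known in advance. It is a positive semidefinite quadratic form, and $C_t(0,w_{t:})\le\bar\gamma^2\|w_{t:}\|^2$. Therefore

$$W_t(x)=\max_{w_{t:}}\big[C_t(x,w_{t:})-\beta'^2\|w_{t:}\|^2\big]$$

is a finite positive semidefinite quadratic form, with $W_H(x)=x^TQ_fx$.

Fix $x$ and $w_t$. The quadratic function

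$$x^TQx+u^TRu+C_{t+1}(\hat A_tx+\hat B_tu+w_t,\ w_{t+1:})-\beta'^2\|w_{t+1:}\|^2$$

is strongly convex in $u$ and strongly concave in $w_{t+1:}$. The minimum over $u$ and the maximum over $w_{t+1:}$ can thus be exchanged, which gives

$$W_t(x)=\max_{w_t}\min_u\big[x^TQx+u^TRu+W_{t+1}(\hat A_tx+\hat B_tu+w_t)-\beta'^2\|w_t\|^2\big].$$

The inner minimizer has the form $u=K_tx+L_tw_t$. With these gains, the stage cost is at most $W_t(x_t)-W_{t+1}(x_{t+1})+\beta'^2\|w_t\|^2$. Summing from the zero state gives $\|\Phi w\|\le\beta'\|w\|$. ∎

**Lemma 9.** *For a linear system, $\|\lambda^\star\|^2\le p(p-1)V^\star$.*

**Proof.** Let $U_t=x_t^{\star T}P_t^\star x_t^\star$, so that $U_0=V^\star$. Then $U_{t+1}\le U_t-\|x_t^\star\|^2\le(1-1/p)U_t$. Hence $\|\lambda^\star\|^2\le p\sum_{t\ge1}U_t\le p(p-1)U_0$. ∎

**Lemma 10.** *If $\beta\epsilon<1$ and $\hat D\bar z=\hat h+\bar w$, then $z=\mathsf{Forward}(\bar z,\bar w)$ satisfies*

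$$\|z-\bar z\|\le\beta_J\|e(z)-\bar w\|.$$

**Proof.** Put $w=e(z)-\bar w$ and $\xi_t=\omega_t^J-w_t$. The difference $z-\bar z$ obeys (5), so $z-\bar z=\Phi w+\Xi\xi$.

Applying $\Phi$ to a disturbance supported at time $t$ shows that $\|R^{1/2}L_t\|\le\beta$. Thus $\omega\mapsto e_t(x_t,c_t+L_t\omega)-\bar w_t$ is a contraction with constant $q=\beta\epsilon$. Let $\omega^\infty$ be its fixed point. Starting from zero, its $J$th iterate is $\omega_t^J$ and its next iterate is $w_t$. Hence

$$\|\xi_t\|\le2q^J\|\omega^\infty\|,\qquad\|w_t\|\ge(1-q)\|\omega^\infty\|.$$

It follows that $\|\xi\|\le2q^J\|w\|/(1-q)$, which proves the claim. ∎

## Appendix C. Iterative Learning Control Results

**Proof of Theorem 2.** By Lemma 3(b), each subproblem on $[t,H]$ has disturbance gain at most $2p$. Theorem 1(c) therefore applies to it from every initial state.

Wherever (4) is defined, a transition of the true system under $u_s=K_s^{\mathsf{ILC}}x_s$ satisfies $Ru_s=-\hat B_s^TP_{s+1}^{\mathsf{ILC}}x_{s+1}$. Thus $(I+B_sR^{-1}\hat B_s^TP^{\mathsf{ILC}}_{s+1})x_{s+1}=A_sx_s$, and so

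$$P_s^{\mathsf{ILC}}x_s=Qx_s+\hat A_s^TP_{s+1}^{\mathsf{ILC}}x_{s+1}.$$

These are the equations (3) with $\lambda_s=P_s^{\mathsf{ILC}}x_s$.

Suppose that (4) is defined at all times after $t$, and that $(R+\hat B_t^TP_{t+1}^{\mathsf{ILC}}B_t)u=0$. Start at $x_t=0$, apply $u$, and then follow $K^{\mathsf{ILC}}$. The result satisfies (3), so it is a fixed point of the subproblem. The zero trajectory is also one, so $u=0$ by uniqueness.

The first inverse in (4) therefore exists at time $t$. So does the second, because $\det(I+XY)=\det(I+YX)$. By backward induction, (4) is well defined and generates the fixed point. The cost bound now follows from Theorem 1(c) and Lemma 9.

It suffices to prove the Riccati bound at $t=0$, since the argument applies to every subproblem. Let $z$ be the ILC trajectory from $x$, with costate $\lambda$. Let $z'$ be the optimal trajectory from $x'$, with states $x_t'$ and inputs $u_t'$. Put $S=x^TQx'+z^Tz'$. Using (3) and $Qx=P_0^{\mathsf{ILC}}x-\hat A_0^T\lambda_1$, summation by parts gives

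$$S=x'^TP_0^{\mathsf{ILC}}x+\sum_{t<H}\lambda_{t+1}^Te_t(x_t',u_t').$$

The same calculation with the optimal costate of $z'$ and the true matrices gives $S=x^TP_0^\star x'$. By (9) and Lemma 9,

$$|x'^T(P_0^{\mathsf{ILC}}-P_0^\star)x|\le\epsilon\|\lambda\|\sqrt{x'^TP_0^\star x'}\le\frac{\theta}{1-2p\epsilon}\sqrt{x^TP_0^\star x}\,\sqrt{x'^TP_0^\star x'} .$$

This is the stated bound. Sharpness is shown in Appendix E. ∎

**Proof of Theorem 4.** Since $\hat\gamma\epsilon\le r<1$, the fixed point exists and is unique. Put $g^k=\hat\Pi z^k$, $v=-\alpha g^k$ and $y=z^{k+1}-z^k$. Lemma 10 gives $\|y-v\|\le r\|y\|$. For $\alpha=1-r^2$, expanding both sides shows that

$$\|v-\alpha y\|^2-r^2\|v\|^2=\alpha\big(\|v-y\|^2-r^2\|y\|^2\big)\le0 .$$

Since $\alpha g^{k+1}=\hat\Pi(\alpha y-v)$, we obtain $\|g^{k+1}\|\le r\|g^k\|$.

The vector $z^k-z^{\mathsf{ILC}}$ has the orthogonal components $g^k$ and $\hat D^+(e(z^k)-e(z^{\mathsf{ILC}}))$. The second has norm at most $r\|z^k-z^{\mathsf{ILC}}\|$. Hence $\|z^k-z^{\mathsf{ILC}}\|\le\|g^k\|/\sqrt{1-r^2}$, which proves the first claim.

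Now suppose that $e_t(0,0)=0$, so that $\|e(z)\|\le\epsilon\sqrt{V(z)}$. Lemma 10 and $\hat\Pi\hat z=0$ give

$$\|g^0\|\le\|z^0-\hat z\|\le r\sqrt{V(z^0)} .$$

The function $\sqrt V$ is $1$-Lipschitz in $z$, and $z^\star-\hat D^+e(z^\star)$ is a trajectory of the model. Consequently

$$\sqrt{V(z^0)}\le\frac{\sqrt{V(\hat z)}}{1-r},\qquad\sqrt{V(\hat z)}\le(1+r)\sqrt{V^\star}. \tag{10}$$

Thus $\|g^0\|/\sqrt{1-r^2}\le r\sqrt{1+r}\,(1-r)^{-3/2}\sqrt{V^\star}$, which gives the second claim. Inequality (6) follows from Theorem 1(b) and the Lipschitz property of $\sqrt V$. ∎

## Appendix D. Results for Arbitrary Methods

The change of coordinates $u\mapsto R^{1/2}u$ lets us assume that $R=I$. Consider a base system $(A_t^\circ,B_t^\circ)$ with optimal cost $V^\circ$ and optimal trajectory $z^\circ=D^{\circ T}\lambda^\circ$. Let $S_t\subseteq\ker B_t^\circ$ be subspaces of dimension $m$. Choose unit vectors $\nu_t$ with $\lambda_{t+1}^\circ=\|\lambda_{t+1}^\circ\|\nu_t$.

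**Lemma 11.** *Let the $v_t$ be independent and uniform on the unit spheres of the $S_t$. On the random system $A_t=A_t^\circ$, $B_t=B_t^\circ+\tau\nu_tv_t^T$, every $N$-rollout method satisfies*

$$\mathbb EV\ge V^\circ-\tau^2\|\lambda^\circ\|^2N/m .$$

**Proof.** We may assume that $\mathbb EV<\infty$. In the charged rollout $z$, let $s_t$ be the projection of $u_t$ onto $S_t$. Let $y$ be $z$ with these components removed. Then

$$\|z\|^2=\|y\|^2+\sum_t\|s_t\|^2,\qquad D^\circ(y-z^\circ)=(\tau\nu_tv_t^Ts_t)_t.$$

The inequality $\|y\|^2\ge\|z^\circ\|^2+2z^{\circ T}(y-z^\circ)$ now gives

$$V\ge V^\circ+\sum_{t<H}\big(\|s_t\|^2+2\tau\|\lambda_{t+1}^\circ\|\,v_t^Ts_t\big). \tag{11}$$

If $N\ge m$, completing the square proves the lemma. Assume that $N<m$.

Fix $t$, and condition on the randomness of the method and on all $v_{t'}$ with $t'\ne t$. Each earlier rollout depends on $v_t$ only through one further inner product, with its input at time $t$. Thus $s_t$ is a function of $N$ adaptively chosen linear measurements of $v_t$. By Gram–Schmidt, adding a new direction whenever a measurement is redundant, we may take these to be $\phi_1^Tv_t,\dots,\phi_N^Tv_t$. Here the $\phi_i\in S_t$ are orthonormal, and each is determined by the earlier measurements.

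By rotation invariance and induction on $i$, given the first $i$ measurements, the component of $v_t$ orthogonal to $\phi_1,\dots,\phi_i$ is uniform on a centered sphere in the remaining $m-i$ dimensions. It follows inductively that

$$\mathbb E(\phi_{i+1}^Tv_t)^2=\frac{1-i/m}{m-i}=\frac1m .$$

It also follows that the conditional mean of $v_t$ given all $N$ measurements is $\bar v_t=\sum_i(\phi_i^Tv_t)\phi_i$. Thus $\mathbb E\|\bar v_t\|^2=N/m$.

In the expectation of (11) we may replace $v_t$ by $\bar v_t$. After completing the square, the $t$th term has expectation at least $-\tau^2\|\lambda_{t+1}^\circ\|^2N/m$. Summing over $t$ proves the lemma. ∎

**Proof of Theorem 5.** With $L=0$, the trajectory $z^N$ is rollout number $N+1$. The upper bound is then (6).

For the lower bound, fix $0<\sigma<r$ and $a>1$ with $\sigma a<r$. Take $n=1$, $d=m+1$, $x_0=Q=Q_f=1$, $R=I$, and

$$\hat A_t=a,\qquad\hat B_t=(b,0,\dots,0),\qquad\epsilon=\sigma b,$$

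where $b>0$. The feedback $u_t=(-ax_t/b,0,\dots,0)$ gives $x_{t+1}=w_t$ in (5). Hence $\beta^2\le1+a^2/b^2$ and $\beta\epsilon\le\sigma\sqrt{a^2+b^2}$. The problem therefore lies in $\mathcal P(r)$ for all small $b$.

Apply Lemma 11 with

$$A_t^\circ=a,\qquad B_t^\circ=(1-\sigma^2)\hat B_t,\qquad\tau=b\sigma\sqrt{1-\sigma^2},$$

and with $S_t$ spanned by the last $m$ coordinates. Every realization has $\|B_t-\hat B_t\|=\epsilon$ and $\|B_t\|=b\sqrt{1-\sigma^2}$.

Let $F_H(g)$ be the optimal cost of the scalar system $x_{t+1}=ax_t+gu_t$. Then $V^\circ=F_H(b(1-\sigma^2))$, and every realization has $V^\star=F_H(b\sqrt{1-\sigma^2})$. The costate $\lambda^\circ$ does not depend on $m$. Letting $m\to\infty$ gives

$$\mathcal R_N(r)\ge\frac{F_H(b(1-\sigma^2))}{F_H(b\sqrt{1-\sigma^2})}. \tag{12}$$

The number $F_H(g)$ is the $H$th iterate of the increasing, bounded map $P\mapsto1+a^2P/(1+g^2P)$, started at $1$. It increases to a limit $F(g)$, and $Y=g^2F(g)$ is the positive root of

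$$Y^2-(a^2-1+g^2)Y-g^2=0.$$

Hence $g^2F(g)\to a^2-1>0$ as $g\to0$. Letting $H\to\infty$ and then $b\to0$ in (12) gives $\mathcal R_N(r)\ge1/(1-\sigma^2)$. Finally, let $\sigma\uparrow r$.

The claim for $r\ge1$ follows because $\mathcal R_N$ is nondecreasing in $r$. ∎

**Proof of Theorem 6.** (a) By (7), Theorem 1(a) and Theorem 4 with $r\le1/2$,

$$\sqrt{V(z^1)-V^\star}\le\|z^1-z^{\mathsf{ILC}}\|+\|z^{\mathsf{ILC}}-z^\star\|\le4r^2\sqrt{V^\star}+\epsilon\|\lambda\| .$$

We have $\lambda-\hat\lambda=(\hat D^+)^T\hat D^+e(z^{\mathsf{ILC}})$ and $\|\hat\lambda\|^2=\Lambda$. Therefore

$$\epsilon\|\lambda\|\le\epsilon\sqrt\Lambda+r^2\sqrt{V^{\mathsf{ILC}}}\le\epsilon\sqrt\Lambda+\tfrac2{\sqrt3}r^2\sqrt{V^\star}.$$

By (10), $\sqrt{V^\star}\le\sqrt{V(z^0)}\le2\sqrt{V(\hat z)}$. The claim follows because $2(4+2/\sqrt3)<11$.

(b) Apply Lemma 11 with the model as base system and $\tau=\epsilon$. This gives $\mathbb EV\ge V(\hat z)-\epsilon^2\Lambda N/m$.

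To bound $V^\star$, put $\zeta=1/(1+\hat\gamma^2\epsilon^2)$ and $y=\hat z-\zeta\epsilon^2\hat D^+\hat\lambda$. The inputs of $y$ are orthogonal to the $S_t$, because $y$ lies in the range of $\hat D^T$. Add $s_t=-\zeta\epsilon\|\hat\lambda_{t+1}\|v_t$ to these inputs. The modeling error of the resulting trajectory is $-\zeta\epsilon^2\hat\lambda$, so it satisfies (2). Hence, for every realization,

$$V^\star\le V(\hat z)-2\zeta\epsilon^2\Lambda+\zeta^2\epsilon^4\hat\gamma^2\Lambda+\zeta^2\epsilon^2\Lambda=V(\hat z)-\zeta\epsilon^2\Lambda .$$

Subtract the two bounds, and choose a realization whose gap is at least the average. ∎

## Appendix E. Scalar Examples that Realize the Bounds

In this appendix $n=d=1$ and $x_0=Q=R=1$.

**Equality in Theorem 1(c).** Take $H=1$, $Q_f=1$, $A_0=\hat A_0=a\neq0$, $B_0=\epsilon$ and $\hat B_0=0$. Then $\gamma^2=1/(1+\epsilon^2)$ and $\lambda_1^\star=a/(1+\epsilon^2)$. The fixed point has $u_0=0$, and its gap is

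$$\frac{a^2\epsilon^2}{1+\epsilon^2}=\frac{\epsilon^2(\lambda_1^\star)^2}{1-\gamma^2\epsilon^2}.$$

As $\epsilon$ varies, $\gamma\epsilon$ takes every value in $(0,1)$.

**Sharpness in Theorem 2.** Take $Q_f=p>1$, $A_t=a=\sqrt{1-1/p}$ and $B_t=0$. Then $P_t^\star=p$ for all $t$, and $V^\star=p$.

For the model $\hat A_t=a$, $\hat B_t=\epsilon$, equation (4) gives $P_t^{\mathsf{ILC}}=p$ and $u_t=-\epsilon pa^{t+1}$. Therefore

$$V^{\mathsf{ILC}}-V^\star=\epsilon^2p^2\sum_{t=1}^Ha^{2t}=(1-a^{2H})\,\theta^2V^\star .$$

For the model $\hat A_t=a+\epsilon$, $\hat B_t=0$, it gives $P_t^{\mathsf{ILC}}=1+a(a+\epsilon)P_{t+1}^{\mathsf{ILC}}$, where $a(a+\epsilon)=1-(1-\theta)/p$. As $H\to\infty$, the relative error $(P_0^{\mathsf{ILC}}-p)/p$ tends to $\theta/(1-\theta)$ if $\theta<1$, and to infinity otherwise.

**Proof of Proposition 7.** Write $a=2/\rho$ and $b=\epsilon/\rho$. Driving the state to zero in one step costs at most $1+a^2/(b-\epsilon)^2$, which is the stated bound on $V^\star$.

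The gains $K_t=-a/b$ and $L_t=-1/b$ give $x_{t+1}=-\xi_t$ in (5). Thus $\beta\epsilon=\rho$ and $\chi\le1+(a+1)/b$. We can therefore choose $J$, $r$ and $k$ in Theorem 4 independently of $H$, so that (6) gives the desired ratio. The number of rollouts is $(k+1)(1+HJ)=O(H)$.

For the lower bound, choose the signs independently and uniformly. A $0$-rollout method selects $u_t$ independently of the sign at time $t$. Conditionally on the past and on $u_t$, the expectation of $x_{t+1}^2$ is

$$(ax_t+bu_t)^2+\epsilon^2u_t^2\ge\frac{a^2\epsilon^2}{b^2+\epsilon^2}x_t^2=\frac4{1+\rho^2}x_t^2\ge2x_t^2 .$$

Hence $\mathbb EV\ge\mathbb Ex_H^2\ge2^H$, and some choice of signs has expected cost at least $2^H$. ∎
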